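\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\st}{^{\star}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exact Tracking in Time-Varying Convex Optimization: Continuous Vector Fields Need Exponentially Many Componentwise Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the data of a convex program change with time, its inequality constraints switch between active and inactive modes. Raveendran, Mahindrakar and Vaidya proposed to track the optimizer exactly through these switches by a continuous vector field with one componentwise projection per constraint. This paper studies how many projections such a design needs. First, we consider quadratic costs with a time-varying (TV) linear term and $m$ nonnegativity constraints. For almost every positive definite Hessian, exact tracking with a continuously differentiable output needs at least $2^m-1$ projections. With a linear output chosen independently of the Hessian it needs $m2^{m-1}$, and the same bound holds for the rank of any fixed polyhedron. Next, we achieve fixed-time tracking with exactly $m2^{m-1}$ projections for smooth, strongly convex, submodular costs on the orthant, so the bound is sharp on that class. For smooth TV strongly convex quadratic programs with $n$ variables and $m$ independent affine constraints, $O(nm^42^m)$ projections suffice. Finally, we prove exponential lower bounds for the sum-of-squared-distances extended Fermat-Torricelli problem (eFTP) with a fixed point and $m$ moving disks in the plane.
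\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Decisions in robotics, power systems and signal processing are often defined by optimization problems whose data arrive in real time \cite{Survey}. The solution of such a TV problem is a curve, the optimizer trajectory, and a continuous-time solver is a dynamical system that follows it. Inequality constraints make this harder. Even for smooth data, the curve typically has a corner whenever a constraint becomes active or inactive.

Projected gradient and primal-dual flows react to the current data, and their guarantees bound the tracking error by a positive quantity \cite{Subotic,BCPD,Vaquero}. Model-based methods do better. Casti et al.\ \cite{Casti} obtain zero asymptotic error for quadratic programs with equality constraints, and treat inequalities by an anti-windup modification. The prediction-correction flows of Fazlyab et al.\ \cite{Fazlyab} converge asymptotically under inequality constraints by letting a barrier parameter grow without bound.

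Raveendran, Mahindrakar and Vaidya \cite{RMV} aim at zero error after a fixed time, with the constraints allowed to switch. Their system has $m$ multipliers, each kept nonnegative by a componentwise projection. These projections are meant to be its only discontinuities \cite[Lemma 7]{RMV}. We ask what this architecture can achieve when the continuous vector field and the number of states may be chosen freely.

The closest necessary condition known to us is the internal model principle of Bianchin and Van Scoy \cite{BV}. It concerns the knowledge of the time variation that a smooth algorithm must have. Here the data and any finite number of their derivatives are given to the algorithm, so the obstruction is of another kind. It is also known that a parametric program can have exponentially many breakpoints \cite{Murty,GJM}. Counting modes does not give our bounds, because $m$ projections already create $2^m$ modes. Moreover, our bounds hold for almost every Hessian, including nearly diagonal ones. We know of no earlier lower bound on the number of projections needed for tracking.

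This work makes three contributions. First, we consider quadratic costs on $\R^m_{\geq0}$. For almost every Hessian, an exact tracker with a continuous vector field and a $C^1$ output has at least $2^m-1$ componentwise projections. The bound rises to $m2^{m-1}$ for a fixed linear output, and then applies to projections onto any fixed polyhedron (Theorem \ref{T1}). The reason is that the velocities on the faces of a small polyhedron satisfy linear relations, while the velocities of the optimizer on the $2^m$ active sets satisfy none. Second, we show that fixed-time tracking through arbitrary switches is possible within the architecture. We use exactly $m2^{m-1}$ projections for $C^3$ strongly convex submodular costs on the orthant (Theorem \ref{T2}). We use at most $8nm^42^m$ for strongly convex quadratic programs with $C^2$ data and independent constraints (Theorem \ref{T3}). Third, the lower bounds extend to the TV eFTP of \cite{RMV}, even when only a point in the plane has to be tracked (Proposition \ref{PFT}).

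The lower bound chooses the data in response to the algorithm, as resisting oracles do \cite{NY}. The constructions borrow the least-element property and the covering-vector homotopy from complementarity theory \cite{CPS}. They also use the idea of confining a state to a funnel \cite{Funnel}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notations and Math Preliminaries}
\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean and the induced norm, $\Id$ for the identity matrix and $\mathbf 1$ for the all-ones vector. Vector inequalities are componentwise. For $I\subseteq[m]=\{1,\ldots,m\}$, the subspace of vectors supported in $I$ is $\R^I$. The restriction of $x$ to $I$ is $x_I$, and $Q_{II}$ is a principal submatrix. We put $\mathrm{sat}(s)=\max\{-1,\min\{s,1\}\}$. ``Almost every'' (a.e.) refers to Lebesgue measure.

\subsection{Projected dynamical systems}
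Let $\K\subseteq\R^d$ be a nonempty polyhedron defined by finitely many linear inequalities, and let $E$ be the span of their normals. We call $r=\dim E$ the \emph{rank} of $\K$. For a nonempty face $F$, including $\K$ itself, $P_F$ is the orthogonal projector onto the subspace parallel to $F$. The normal cone at $z$ is $N_\K(z)$, and $\Pi_\K(z,a)$ is the projection of $a$ onto the tangent cone at $z$.

If $\K=\R^{d-r}\times\R^r_{\geq0}$, then $\Pi_\K$ consists of $r$ \emph{componentwise projections}. Each of them is the operation $[a]^+_z$, equal to $a$ if $z>0$ and to $\max\{a,0\}$ if $z=0$.

Solutions are understood in the Carath\'eodory sense. If $\X$ is continuous, then $\dot z=\Pi_\K(z,\X(z,t))$ has a local solution from every point of $\K$ \cite{Henry,HBD}. Every solution satisfies $\X-\dot z\in N_\K(z)$ and $\norm{\dot z}\leq\norm{\X}$ a.e. Hence a solution can be continued unless it becomes unbounded in finite time. Uniqueness is not needed in this paper.

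\begin{lemma}\label{Lface}
Let $z(t)\in\K$ be absolutely continuous with $a(t)-\dot z(t)\in N_\K(z(t))$ a.e. Then $\dot z(t)=P_Fa(t)$ for a.e.\ $t$, where $F$ is the smallest face containing $z(t)$.
\end{lemma}
Lemma \ref{Lface} is proved in Appendix \ref{Aface}.

\subsection{Fixed-time convergence}
Fix $c_1,c_2>0$, $\gamma_1\in(0,1)$ and $\gamma_2<0$, and put
\begin{align*}
\rho(s)&=\big(c_1|s|^{1-\gamma_1}+c_2|s|^{1-\gamma_2}\big)\,\mathrm{sign}(s),\\
T_\rho&=\frac{1}{c_1\gamma_1}-\frac{1}{c_2\gamma_2}.
\end{align*}
Since $\int_0^\infty ds/\rho(s)\leq T_\rho$, separation of variables gives the following standard fact.
\begin{lemma}[see \cite{Polyakov}]\label{Lfix}
Let $e\geq0$ be locally absolutely continuous for $t\geq t_0$, with $\dot e\leq-\rho(e)$ a.e.\ on $\{e>0\}$. Then $e$ is nonincreasing and $e(t)=0$ for $t\geq t_0+T_\rho$.
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
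\section{Problem Statement}
For a symmetric matrix $Q\succ0$ and a signal $u:\R_{\geq0}\to\R^m$, consider
\begin{equation}\label{QP}
\begin{aligned}
\min_{x\in\R^m}\enspace&\tfrac12x^\top Qx-u(t)^\top x\\
\textrm{s.t.}\enspace&x\geq0.
\end{aligned}
\end{equation}
The cost is strongly convex, Slater's condition holds and the constraint gradients are orthonormal. We do not impose strict complementarity at all times \cite[Assumption 3]{RMV}, since that would forbid every switch. The optimizer is denoted by $x\st(t)=S_Q(u(t))$.

Fix an integer $p\geq0$ and let $U=(u,\dot u,\ldots,u^{(p)})$. A \emph{tracker} is a system
\begin{equation}\label{Tracker}
\dot z=\Pi_\K\big(z,\X(z,U,t)\big),\qquad x=h(z,U,t)
\end{equation}
that satisfies the following assumption.
\begin{assumption}\label{A1}
The set $\K\subseteq\R^d$ is a polyhedron, the vector field $\X$ is continuous, and the output $h$ is continuously differentiable.
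\end{assumption}
The numbers $d$ and $p$ are arbitrary, and $\X$ and $h$ may be designed for the particular $Q$. In particular, $\X$ may use derivatives of the cost at any points. The systems of \cite{RMV} have this form, with $z=(x,\lambda)$ and $r=m$, wherever their regularized Schur complement is invertible.

The tracker has \emph{output matrix} $C$ if $h=Cz+h_0(U,t)$. It is \emph{uniform} if $\X$ and the first derivatives of $h$ are bounded and uniformly continuous on $\mathcal B\times\R_{\geq0}$ for every bounded set $\mathcal B$ of pairs $(z,U)$. A tracker without explicit dependence on $t$ is uniform. A signal $u$ is \emph{admissible} if it is $C^\infty$ and $u,\ldots,u^{(p+1)}$ are bounded.

\begin{definition}
A tracker is \emph{exact} if there is an initial state such that, for every admissible $u$, each maximal solution from that state exists for all $t\geq0$ and has $x(t)=x\st(t)$ for all large $t$. It is \emph{asymptotically exact} if, instead of the last property, each of these solutions is bounded and has $x(t)-x\st(t)\to0$.
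\end{definition}
Exactness is weaker than fixed-time convergence. Only one initial state is tested, and the settling time may depend on the signal and on the solution.

We recall the structure of $S_Q$ \cite{CPS}. Define $L_Iu\in\R^I$ by $(L_Iu)_I=Q_{II}^{-1}u_I$, with $L_\emptyset=0$, and let
\begin{equation}\label{RI}
(R_Iu)_i=\begin{cases}(L_Iu)_i,&i\in I\\(QL_Iu-u)_i,&i\notin I.\end{cases}
\end{equation}
The matrix $R_I$ is invertible, because $R_Iu=0$ gives $u_I=0$ and then $u=0$. By the Karush-Kuhn-Tucker (KKT) conditions, $S_Q(u)=L_Iu$ on the cone $\{R_Iu\geq0\}$. These cones cover $\R^m$. If $R_Iu>0$, then the support of $S_Q(u)$ is $I$.

The lower bound uses only two properties of the problem.
\begin{lemma}\label{Lind}
The solution map $S=S_Q$, the matrices $L_I$ and the subspaces $Y_I=\R^I$ satisfy the following.
\begin{enumerate}[(P1)]
\item For each $I\subseteq[m]$ there is a sequence of points $\xi\to0$ such that $S$ is $C^1$ near each $\xi$ and the Jacobians satisfy $DS(\xi)\to L_I$. Also $L_\emptyset=0$.
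\item Let $\psi_I$, $I\neq\emptyset$, be fixed vectors with $\psi_I\notin Y_I^\perp$ for some $I$. Then $\sum_{I\neq\emptyset}\psi_I^\top L_I\neq0$ for a.e.\ $Q$.
\end{enumerate}
\end{lemma}
Lemma \ref{Lind} is proved in Appendix \ref{Aind}. Note that $\sum_I\dim Y_I=m2^{m-1}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bound for Inequality Constrained TV Convex Optimization Problems}\label{Slow}
The argument has three steps:
\begin{itemize}
\item Show that, at every state, a small tracker lacks the velocity that belongs to some active set.
\item Steer the problem into that active set before the state has time to move appreciably.
\item Repeat this periodically and pass to the limit.
\end{itemize}
We treat three classes of trackers. In each of them $\K$ is a polyhedron of rank $r$, fixed before $Q$ is chosen.
\begin{enumerate}[(a)]
\item The output matrix is a fixed $C$, and $r<m2^{m-1}$.
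\item The projections are componentwise, the output is arbitrary, and $r<2^m-1$.
\item The output is arbitrary, and $r(r+1)/2<2^m-1$.
\end{enumerate}
Below, $H$ stands for the Jacobian of $h$ in $z$. Thus $H=C$ in case (a), and $H$ is an arbitrary matrix in cases (b) and (c).

\begin{lemma}\label{Lsep}
In each of the cases (a)--(c), for a.e.\ $Q$ there are $v\in\R^m$ and $\eta>0$ with the following property. For all vectors $a,b$ and every allowed $H$, some $I\subseteq[m]$ satisfies
\begin{equation}\label{Sep}
\norm{L_Iv-b-HP_Fa}\geq\eta\quad\textrm{for every face }F.
\end{equation}
The vector $v$ may be any vector outside a finite union of hyperplanes, with $\eta$ depending on $v$.
\end{lemma}
Lemma \ref{Lsep} is proved in Appendix \ref{Asep}. Changing the signs of $a$ and $b$ shows that the same $\eta$ serves for $-v$.

\subsection{Tracking Analysis}
\begin{theorem}\label{T1}
Fix one of the classes (a)--(c). For a.e.\ $Q\succ0$, no tracker of this class that satisfies Assumption \ref{A1} is exact for \eqref{QP}, and no uniform one is asymptotically exact.
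\end{theorem}
\begin{proof}
Take $Q$, $v$ and $\eta$ from Lemma \ref{Lsep}, and fix a tracker and an initial state. Let $W=(u,\ldots,u^{(p+1)})$ and $\sigma=(z,W,t)$. By the chain rule, $\dot x=b(\sigma)+H(\sigma)\dot z$ with continuous $b$ and $H$. Put
\[
\Gamma_F(\sigma)=b(\sigma)+H(\sigma)P_F\X(\sigma).
\]
By Lemma \ref{Lface}, for a.e.\ $t$ there is a face $F$ with $\dot x(t)=\Gamma_F(\sigma(t))$.

Let $t_k=k\pi$. Let $\chi$ be a $C^\infty$ function supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. We construct a signal
\begin{equation}\label{Signal}
u(t)=v\sin t+\sum_{k\geq1}\chi\Big(\frac{t-t_k}{\delta_k}\Big)\xi_k,\qquad0<\delta_k\leq\tfrac14,
\end{equation}
together with a solution.

Suppose that the first $k-1$ terms have been chosen and that a solution is defined up to $t_{k-1}+\delta_{k-1}$, where $\delta_0=0$. Continue it to $t_k$ using only these terms. If it escapes on the way, the theorem holds for this initial state. Otherwise denote the continuation by $\bar z$, and let $\sigma_k$ be the value of $\sigma$ along it at $t_k$. Lemma \ref{Lsep} gives a set $I_k$ with
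\[
\norm{(-1)^kL_{I_k}v-\Gamma_F(\sigma_k)}\geq\eta\quad\textrm{for all }F.
\]

Let $\mathcal N_k$ be the set where each of $z$, $W$ and $t$ is within $\epsilon$ of its value in $\sigma_k$. Choose $\epsilon\in(0,1]$ and $M\geq1$ so that, on $\mathcal N_k$,
\[
\norm{\X}\leq M,\qquad\norm{\Gamma_F-\Gamma_F(\sigma_k)}\leq\eta/4\quad\textrm{for all }F.
\]
Choose $\delta_k\leq\epsilon/(4M)$ so small that the vector $W$ of the signal $v\sin t$ moves by at most $\epsilon/2$ in time $\delta_k$. By (P1), choose $\xi_k$ so that $S$ is $C^1$ near $\xi_k$, the $k$-th term of \eqref{Signal} changes $W$ by at most $\epsilon/2$, and $\norm{DS(\xi_k)v-L_{I_k}v}\leq\eta/8$.

Keep $\bar z$ up to time $t_k-\delta_k$, and continue from there with the $k$-th term included. The speed of a solution in $\mathcal N_k$ is at most $M$. Hence $\norm{\bar z(t_k-\delta_k)-\bar z(t_k)}\leq M\delta_k$. For the same reason, the new solution exists until $t_k+\delta_k$ and stays within $3M\delta_k<\epsilon$ of $\bar z(t_k)$. So $\sigma(t)\in\mathcal N_k$ for $|t-t_k|\leq\delta_k$. This completes step $k$, and the final signal is admissible.

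Near $t_k$ we have $x\st(t)=S(\xi_k+v\sin t)$. Therefore $\norm{\dot x\st-(-1)^kL_{I_k}v}\leq\eta/4$ on an interval $J_k=[t_k-\ell_k,t_k+\ell_k]$ with $0<\ell_k\leq\delta_k/2$. Combining the estimates gives
\begin{equation}\label{Miss}
\norm{\Gamma_F(\sigma(t))-\dot x\st(t)}\geq\eta/2\quad\textrm{for all }F\textrm{ and }t\in J_k.
\end{equation}
Thus $\dot x\neq\dot x\st$ a.e.\ on every $J_k$, and the tracker is not exact.

Now let the tracker be uniform. Then $\epsilon$, $M$ and $\delta_k$ can be chosen to depend only on the integer $\lceil\norm{\bar z(t_k)}\rceil$. The choices of $\xi_k$ and $\ell_k$ need depend only on this integer, on $I_k$ and on the parity of $k$. Suppose that the constructed solution is bounded and that $x-x\st\to0$. Then all these choices are constant along a subsequence.

Translate the corresponding intervals $J_k$ to $[-\ell,\ell]$. The functions $W$ and $x\st$ are the same on each of them. The functions $z(t)$, $\X(\sigma(t))$, $b(\sigma(t))$ and $H(\sigma(t))$ are bounded and equicontinuous. Along a further subsequence they converge uniformly to limits $\tilde z,\tilde a,\tilde b,\tilde H$, and $\dot z$ converges weakly in $L^2$ to $\dot{\tilde z}$. For $y\in\K$ and continuous $\phi\geq0$, the inequality
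\[
\int\phi\,(\X-\dot z)^\top(y-z)\,dt\leq0
\]
passes to the limit. Using a countable dense set of points $y$, we obtain $\tilde a-\dot{\tilde z}\in N_\K(\tilde z)$ a.e.

Finally, pass to the limit in the integral form of $\dot x=b+H\dot z$ and apply Lemma \ref{Lface}. For a.e.\ $t$ this gives a face $F$ with $\dot x\st=\tilde b+\tilde HP_F\tilde a$. But \eqref{Miss} also passes to the limit, which is a contradiction.
\end{proof}

There are countably many sets $\R^{d-r}\times\R^r_{\geq0}$. So in case (b) one null set of Hessians serves for all state dimensions.

\begin{remark}
Simultaneous switches are not needed. Choose $v$ so that no entry of any $R_Iv$ vanishes. Choose $\xi_k$ outside finitely many hyperplanes, so that no two entries of any $R_Iu$ vanish together on the line $\xi_k+\R v$. If $\xi_k$ is small enough, no switch occurs while $\delta_k/2\leq|t-t_k|\leq\delta_k$. Along \eqref{Signal}, strict complementarity then fails only at isolated instants, for one constraint at a time.
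\end{remark}

\begin{remark}\label{Rslide}
Both regularity conditions in Assumption \ref{A1} are needed. The nonsmooth output $x=S_Q(u)$ needs no state. With a discontinuous field, $m$ states suffice. To see this, let $\mu$ be the least eigenvalue of $Q$, and let
\[
e=x-\max\{x-(Qx-u)/\norm{Q},0\}.
\]
This residual, used for fixed-time flows in \cite{Garg}, vanishes only at $x\st$. The maximum in it is a contraction in $x$ with factor $1-\mu/\norm Q$. Hence the sliding-mode law $\dot x=-\big(\norm{\dot u}/\mu+\rho(\norm e)\big)e/\norm e$ gives $\frac{d}{dt}\norm e\leq-\mu\rho(\norm e)/\norm Q$ a.e.\ where $e\neq0$. Its Filippov solutions therefore track $x\st$ after a fixed time.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Fixed-Time Convergence with Exponentially Many Projections}
We first track the maximum of $k$ smooth signals with $k-1$ projections. The derivative of the maximum is a continuous function plus $k-1$ steps. For each step we steer one state so that it reaches zero at the right instant and with the right speed. The projection then produces the step.

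The inputs are values $y\in\R^k$, velocities $v\in\R^k$ and a number $B\geq0$. Sort the velocities as $v_{(1)}\leq\cdots\leq v_{(k)}$, and put $g_j=v_{(j+1)}-v_{(j)}$ for $j<k$. If $g_j>0$, let $\mathcal A_j$ be the set of indices of the $j$ smallest velocities, and define
\begin{equation}\label{Theta}
\begin{aligned}
\tau_j&=\max_{i\in\mathcal A_j}\ \min_{l\notin\mathcal A_j}\frac{y_i-y_l}{v_l-v_i},\\
\theta_j&=\min\{\max\{\tau_j,0\},g_j\}.
\end{aligned}
\end{equation}
If $g_j=0$, put $\theta_j=0$. The number $\tau_j$ predicts the time left until the fast signals overtake the slow ones. The function $\theta_j$ is continuous in $(y,v)$, since $\mathcal A_j$ is locally constant where $g_j>0$ and $0\leq\theta_j\leq g_j$. Define a funnel and a gain by
\[
\zeta_j^\pm=g_j\theta_j\pm\theta_j^2,\qquad\kappa=4B+2.
\]
Then $0\leq\zeta_j^-\leq\zeta_j^+$. Continuous inputs are called \emph{consistent} on $[t_0,\infty)$ if, on that interval, $y$ is $C^2$, $v=\dot y$ and $|\dot v_i-\dot v_l|\leq B$ for all $i,l$.

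\begin{lemma}\label{Lfunnel}
For consistent inputs, $\zeta_j^\pm$ are locally Lipschitz in $t$. For a.e.\ $t\geq t_0$,
\begin{align}
\frac{d}{dt}\max_iy_i&=v_{(1)}+\sum_{j:\,\theta_j=0}g_j,\label{Steps}\\
|\dot\zeta_j^\pm+g_j|&\leq\kappa\theta_j\quad\textrm{if }\theta_j>0,\label{Slope}
\end{align}
and $\dot\zeta_j^\pm=0$ if $\theta_j=0$.
\end{lemma}
Lemma \ref{Lfunnel} is proved in Appendix \ref{Afunnel}. Let $e_j$ be $z_j$ minus its projection onto $[\zeta_j^-,\zeta_j^+]$, and put
\[
\X_j=-g_j-\kappa\theta_j\,\mathrm{sat}\Big(\frac{z_j-g_j\theta_j}{\theta_j^2}\Big)-\rho(e_j).
\]
The middle term is defined as zero when $\theta_j=0$. Its size is at most $\kappa\theta_j$, so $\X_j$ is continuous. Consider the following system on $\R\times\R^{k-1}_{\geq0}$:
\begin{equation}\label{Max}
\begin{aligned}
\dot w&=v_{(1)}-\sum_j\X_j-\rho\Big(w+\sum_jz_j-\max_iy_i\Big),\\
\dot z_j&=[\X_j]^+_{z_j},\qquad j=1,\ldots,k-1.
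\end{aligned}
\end{equation}

\begin{proposition}\label{Pmax}
For continuous inputs, every maximal solution of \eqref{Max} exists for all $t\geq0$. If the inputs are consistent on $[t_0,\infty)$, then $w+\sum_jz_j=\max_iy_i$ for all $t\geq t_0+2T_\rho$.
\end{proposition}
\begin{proof}
We have $\X_j<0$ when $z_j>\zeta_j^+$, so $z$ is bounded on bounded time intervals. There $\dot w$ has the sign of $-w$ for large $|w|$. Hence no solution escapes.

Let $t\geq t_0$ and drop the index $j$. Lemma \ref{Lfunnel} gives the following, a.e., outside the funnel.
\begin{enumerate}[i.]
\item If $z>\zeta^+$ and $\theta>0$, the saturation equals $1$. So $\dot z=-g-\kappa\theta-\rho(e)\leq\dot\zeta^+-\rho(e)$.
\item If $z>\zeta^+$ and $\theta=0$, then $\dot z=-g-\rho(e)\leq\dot\zeta^+-\rho(e)$.
\item If $z<\zeta^-$, then $\theta>0$ and the saturation equals $-1$. So $\dot z\geq-g+\kappa\theta+\rho(|e|)\geq\dot\zeta^-+\rho(|e|)$.
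\end{enumerate}
By Lemma \ref{Lfix} applied to $|e|$, we have $e=0$ from time $t_0+T_\rho$ on.

We now compute the effect $\dot z-\X$ of the projection after that time. If $\theta=0$, then $z=0$ and $\X=-g$, so $\dot z-\X=g$. If $\theta>0$ and $z>0$, then $\dot z-\X=0$. If $\theta>0$ and $z=0$, then $\zeta^-=0$ and hence $\theta=g$. In this case $\X=(\kappa-1)g>0$, and again $\dot z-\X=0$.

Comparing with \eqref{Steps}, we see that $\varepsilon=w+\sum_jz_j-\max_iy_i$ satisfies $\dot\varepsilon=-\rho(\varepsilon)$ a.e. A second use of Lemma \ref{Lfix} completes the proof.
\end{proof}

A $C^2$ cost is \emph{submodular} if the off-diagonal entries of $\nabla_{xx}f$ are nonpositive. Discrete obstacle problems have costs of this kind.

\begin{theorem}\label{T2}
Let $f(x,t)$ be $C^3$ on $\R^m\times\R_{\geq0}$, and let it be $\mu$-strongly convex and submodular in $x$. Let $x\st(t)$ minimize $f(\cdot,t)$ over $\R^m_{\geq0}$. There is a system with a continuous vector field, $m2^{m-1}$ componentwise projections and a linear output such that, from any initial state, every maximal solution is global and has $x(t)=x\st(t)$ for $t\geq3T_\rho$. Its state space and output matrix depend only on $m$. Its field uses derivatives of $f$ of order at most three at the current time.
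\end{theorem}
\begin{proof}
Let $x^I(t)$ minimize $f(\cdot,t)$ over $\R^I$. We first verify the least-element formula
\begin{equation}\label{Least}
x_i\st=\max\big(\{0\}\cup\{x^I_i:I\ni i\}\big).
\end{equation}
If $I$ is the support of $x\st$, then $x^I=x\st$. For general $I$, put $\Delta=x^I-x\st$. Its positive part $\Delta_+$ lies in $\R^I$. Let $\bar Q$ be the average of $\nabla_{xx}f$ on the segment from $x\st$ to $x^I$. Since $\nabla_xf(x\st,t)\geq0$ and $(\nabla_xf(x^I,t))_I=0$,
\[
0\geq\Delta_+^\top\bar Q\Delta\geq\Delta_+^\top\bar Q\Delta_+\geq\mu\norm{\Delta_+}^2,
\]
where the second inequality uses submodularity. Thus $x^I\leq x\st$, which proves \eqref{Least}.

For $I\neq\emptyset$, define on $\R^I\times\R_{\geq0}$ the functions
\begin{align*}
V^I&=-(\nabla_{xx}f)_{II}^{-1}(\nabla_{xt}f)_I,\\
Z^I&=\nabla_tV^I+(D_xV^I)V^I.
\end{align*}
By the implicit function theorem, $x^I$ is $C^2$, with $\dot x^I=V^I(x^I,t)$ and $\ddot x^I=Z^I(x^I,t)$. Introduce an unprojected state $\hat x^I\in\R^I$ that follows a prediction-correction flow as in \cite{Fazlyab,RMV}:
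\[
\dot{\hat x}^I=V^I-(\nabla_{xx}f)_{II}^{-1}\rho\big((\nabla_xf)_I\big).
\]
Here $\rho$ acts componentwise and all functions are evaluated at $(\hat x^I,t)$. Each component $e$ of $(\nabla_xf)_I$ obeys $\dot e=-\rho(e)$. Strong convexity gives $\norm{\hat x^I-x^I}\leq\norm{(\nabla_xf)_I}/\mu$. So $\hat x^I$ does not escape, and it equals $x^I$ for $t\geq T_\rho$.

For each $i\in[m]$, run one copy of \eqref{Max} with $k=2^{m-1}+1$. Its values are $0$ and the $\hat x^I_i$ with $I\ni i$. Its velocities are $0$ and the $V^I_i(\hat x^I,t)$, and $B=2\max_{I\ni i}|Z^I_i(\hat x^I,t)|$. These inputs are consistent on $[T_\rho,\infty)$. Let $x_i$ be the sum $w+\sum_jz_j$ of this copy. The claim follows from Proposition \ref{Pmax} and \eqref{Least}.
\end{proof}

\begin{corollary}[Sharpness]
Consider the pairs $(\K,C)$ such that, for every $Q\succ0$ with nonpositive off-diagonal entries, \eqref{QP} has an exact tracker on $\K$ with output matrix $C$. The least rank of $\K$ among these pairs is exactly $m2^{m-1}$.
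\end{corollary}
Indeed, these Hessians form a set of positive measure, so case (a) of Theorem \ref{T1} applies. For \eqref{QP}, the system of Theorem \ref{T2} is a tracker with $p=2$.

We next remove submodularity for the quadratic programs
\begin{equation}\label{Gen}
\begin{aligned}
\min_{x\in\R^n}\enspace&\tfrac12x^\top Q(t)x-u(t)^\top x\\
\textrm{s.t.}\enspace&A(t)x\leq b(t).
\end{aligned}
\end{equation}
The following lemma replaces \eqref{Least}. It is proved in Appendix \ref{Adc}.
\begin{lemma}\label{Ldc}
Consider the open set of data $(Q,u,A,b)$ with $Q\succ0$ and $A\in\R^{m\times n}$ of rank $m$. On this set, each coordinate of the optimizer of \eqref{Gen} is a smooth function plus a sum of at most $8m^22^m$ maxima with fixed signs $\pm1$. Each maximum is taken over at most $m^2+1$ smooth functions of the data.
\end{lemma}

\begin{theorem}\label{T3}
Let the data of \eqref{Gen} be $C^2$, with $Q(t)\succ0$ and $A(t)\in\R^{m\times n}$ of rank $m$ for all $t$. There is a system with at most $8nm^42^m$ componentwise projections and a linear output such that, from any initial state, every maximal solution is global and has $x(t)=x\st(t)$ for $t\geq2T_\rho$. Its state space and output matrix depend only on $n$ and $m$. Its field is a continuous function of the state, the data and their first two derivatives.
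\end{theorem}
\begin{proof}
Use one copy of \eqref{Max} for each maximum in Lemma \ref{Ldc}, and one copy with $k=1$ for each smooth term. The entries $y_i$ are $C^2$ in $t$. By the chain rule, $v=\dot y$ and $B=2\max_i|\ddot y_i|$ are continuous functions of the data and their first two derivatives. These inputs are consistent on $[0,\infty)$, and each copy has at most $m^2$ projections. Add the outputs with their signs and apply Proposition \ref{Pmax}.
\end{proof}

\subsection{Example}
The numerical example of \cite{RMV} is
\begin{align*}
\min_x\enspace&\tfrac12(x_1+\sin t)^2+\tfrac32(x_2+\cos t)^2\\
\textrm{s.t.}\enspace&x_2-x_1-\cos t\leq0.
\end{align*}
Its KKT conditions give
\begin{align*}
\lambda\st&=\max\{0,\tfrac34(\sin t-2\cos t)\},\\
x\st&=(-\sin t+\lambda\st,\ -\cos t-\lambda\st/3).
\end{align*}
Thus $x\st$ has a corner every $\pi$ time units. A state $x$ whose derivative is continuous cannot agree with $x\st$ across these corners, although it can stay close. The convergence proofs of \cite{RMV} do not detect this because they identify the zeros of the Lagrangian gradient $\nabla_xL$ with the optimizer \cite[Lemma 4]{RMV}. In fact, $\nabla_xL(\cdot,\lambda,t)$ has a zero for every $\lambda\geq0$.

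One projection is enough here if it enters the output. Run \eqref{Max} with $y=(0,\frac34(\sin t-2\cos t))$, $v=\dot y$ and $B=2$. Substituting $w+z_1$ for $\lambda\st$ in the formula for $x\st$ gives zero error for $t\geq2T_\rho$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Time-Varying extended Fermat-Torricelli Problem: A Lower Bound in the Plane}
The TV eFTP of \cite{RMV} asks for the point that minimizes the sum of squared distances to moving convex sets. We take as sets the origin of $\R^2$ and $m$ unit disks. The centre of disk $i$ slides along the direction $a_i=(\cos\varphi_i,\sin\varphi_i)$:
\begin{equation}\label{FT}
\begin{aligned}
\min_{X,X_i\in\R^2}\enspace&\norm X^2+\sum_{i=1}^m\norm{X-X_i}^2\\
\textrm{s.t.}\enspace&\norm{X_i-(1+u_i(t))a_i}^2\leq1,\quad i\in[m].
\end{aligned}
\end{equation}
The cost is strongly convex, Slater's condition holds and the active gradients are independent. We require a tracker to output only the planar point $X\st(t)=S(u(t))$. Define
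\[
A_I=\Id+\sum_{i\in I}a_ia_i^\top,\qquad L_Iv=A_I^{-1}\sum_{i\in I}a_iv_i.
\]
\begin{lemma}\label{LFT}
These $S$ and $L_I$ satisfy (P1) and (P2) with $Y_I=\R^2$ for $I\neq\emptyset$, and with $\varphi=(\varphi_1,\ldots,\varphi_m)$ in place of $Q$.
\end{lemma}
Lemma \ref{LFT} is proved in Appendix \ref{AFT}.

\begin{proposition}\label{PFT}
Fix one of the classes (a)--(c) of Section \ref{Slow}, with the bound in (a) replaced by $r<2^{m+1}-2$. For a.e.\ $\varphi$, no tracker of this class that satisfies Assumption \ref{A1} is exact for $X\st$, and no uniform one is asymptotically exact.
\end{proposition}
\begin{proof}
The proofs of Lemma \ref{Lsep} and Theorem \ref{T1} use only (P1), (P2) and the fact that $\mathbf 1\notin Y_I^\perp$ for $I\neq\emptyset$. In case (a) they require $r<\sum_{I\neq\emptyset}\dim Y_I$, and this sum now equals $2(2^m-1)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
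\section{Discussions and Future work}
For the problem classes of Theorems \ref{T2} and \ref{T3}, a continuous vector field with componentwise projections can track the optimizer exactly through all switches. The number of projections, however, must grow exponentially with the number of constraints. For submodular quadratic costs and a fixed linear output, the least number is $m2^{m-1}$. A small exact tracker has to leave this architecture, for instance through the sliding mode of Remark \ref{Rslide}.

Several questions remain open. For general Hessians our bounds differ by a polynomial factor in $m$. For submodular quadratic costs with componentwise projections and nonlinear outputs, they differ by a factor of at most $m$. We give no construction for nonlinear constraints such as those of \eqref{FT}. The lower bounds do not cover curved state sets, or polyhedra and metrics adapted to $Q$. Projecting in the metric of $Q$ is, at the origin, itself a problem of the form \eqref{QP}. Finally, the asymptotic statement requires uniformity, so it does not apply to gains that grow without bound, as in \cite{Fazlyab}.

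%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendices
\section{Proof of Lemma \ref{Lface}}\label{Aface}
\begin{proof}
Take an interior time $t$ at which $z$ is differentiable and the inclusion holds. If the inequality with outer normal $\nu$ is active at $z(t)$, then $\nu^\top z$ has a maximum at $t$. So $\nu^\top\dot z(t)=0$, and $\dot z(t)$ is parallel to $F$. The vector $a(t)-\dot z(t)$ is a combination of the active normals, and is therefore orthogonal to the subspace parallel to $F$.
\end{proof}

\section{Proof of Lemma \ref{Lind}}\label{Aind}
\begin{proof}
For (P1), take $\xi\to0$ in the nonempty open cone $\{R_I\xi>0\}$, on which $S_Q=L_I$.

For (P2), choose $I$ maximal under inclusion with $\psi_I\notin Y_I^\perp$. Choose a unit vector $\xi$ with support exactly $I$ and $\psi_I^\top\xi\neq0$. For $s\in(0,1)$, let $Q=\Id-s\xi\xi^\top\succ0$. Then, viewing $\xi_J$ as a vector in $\R^J$,
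\[
\sum_J\psi_J^\top L_J\xi=\sum_J\frac{\psi_J^\top\xi_J}{1-s\norm{\xi_J}^2}.
\]
The terms with $J\supsetneq I$ vanish by maximality. The terms with $J\not\supseteq I$ stay bounded as $s\to1$, because $\norm{\xi_J}<1$. The term $J=I$ is unbounded. Hence $\sum_J\psi_J^\top L_J$ is a nonzero rational function of $Q$, and it vanishes only on a null set.
\end{proof}

\section{Proof of Lemma \ref{Lsep}}\label{Asep}
\begin{proof}
Fix an assignment $I\mapsto F(I)$ of faces to the subsets of $[m]$. Put $\Delta_I=P_{F(I)}-P_{F(\emptyset)}$. Each $P_F$ is the identity on $E^\perp$, so $\Delta_I$ is symmetric and vanishes on $E^\perp$. We claim that there are vectors $\psi_I$ as in (P2), independent of $Q$, such that
\begin{equation}\label{Rel}
\sum_{I\neq\emptyset}\psi_I^\top H\Delta_Ia=0\quad\textrm{for all $a$ and all allowed $H$.}
\end{equation}
In case (a), consider the linear map $(\psi_I)\mapsto\sum_I\Delta_IC^\top\psi_I$ from $\bigoplus_{I\neq\emptyset}Y_I$ to $E$. Its domain has dimension larger than $r$, so its kernel contains a nonzero element. In case (b), the matrices $\Delta_I$ are diagonal and lie in a space of dimension $r$. In case (c), they lie in a space of dimension $r(r+1)/2$. In both cases there is a nontrivial relation $\sum_{I\neq\emptyset}\alpha_I\Delta_I=0$, and we take $\psi_I=\alpha_I\mathbf 1$. This proves the claim.

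There are finitely many assignments. By (P2), for a.e.\ $Q$ the row vector $\sum_I\psi_I^\top L_I$ is nonzero for all of them. Take $v$ outside the kernels of these row vectors. Let $\eta>0$ be the minimum, over the assignments, of
\[
\frac{\big|\sum_I\psi_I^\top L_Iv\big|}{2\sum_I\norm{\psi_I}}.
\]
Suppose that, for some $a,b,H$, no $I$ satisfies \eqref{Sep}. Then there is an assignment for which all the vectors $\varepsilon_I=L_Iv-b-HP_{F(I)}a$ have norm less than $\eta$. Since $L_\emptyset=0$, we have $L_Iv=H\Delta_Ia+\varepsilon_I-\varepsilon_\emptyset$. By \eqref{Rel},
\[
\Big|\sum_I\psi_I^\top L_Iv\Big|<2\eta\sum_I\norm{\psi_I},
\]
which contradicts the choice of $\eta$.
\end{proof}

\section{Proof of Lemma \ref{Lfunnel}}\label{Afunnel}
\begin{proof}
The right derivative of $\max_iy_i$ is the largest velocity among the maximizing indices. When $g_j>0$, this velocity is at least $v_{(j+1)}$ exactly when some maximizer lies outside $\mathcal A_j$. By \eqref{Theta}, this is equivalent to $\tau_j\leq0$, that is, to $\theta_j=0$. Summing the gaps gives \eqref{Steps}.

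Drop the index $j$. On the open set $\{g>0\}$, the set $\mathcal A$ is locally constant and $g$ is the minimum of $v_l-v_i$ over $i\in\mathcal A$, $l\notin\mathcal A$. So $|\dot g|\leq B$ a.e.\ there. Each ratio $s=(y_i-y_l)/(v_l-v_i)$ satisfies
\[
\dot s=-1-s\,\frac{\dot v_l-\dot v_i}{v_l-v_i}.
\]
The function $\tau$ is a locally Lipschitz selection of these ratios, so $|\dot\tau+1|\leq B|\tau|/g$ a.e. It follows that $|\dot\theta|\leq1+B$ a.e.\ on $\{g>0\}$. Since $\theta$ is continuous and vanishes elsewhere, it is locally Lipschitz. The sorted velocities are locally Lipschitz, and hence so are $\zeta^\pm$.

Almost everywhere on $\{0<\theta<g\}$ we have $\theta=\tau$ and
\begin{align*}
|\dot\zeta^\pm+g|&=|\dot g\theta+g(\dot\theta+1)\pm2\theta\dot\theta|\\
&\leq B\theta+B\theta+2(1+B)\theta=\kappa\theta.
\end{align*}
Almost everywhere on $\{\theta=g>0\}$ we have $\dot\zeta^-=0$ and $\dot\zeta^+=4g\dot g$. So $|\dot\zeta^\pm+g|\leq(4B+1)\theta$. On $\{\theta=0\}$ the nonnegative functions $\zeta^\pm$ vanish, and so do their derivatives a.e.
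\end{proof}

\section{Proof of Lemma \ref{Ldc}}\label{Adc}
\begin{proof}
Put $M=AQ^{-1}A^\top\succ0$ and $q=AQ^{-1}u-b$. The KKT conditions give
\begin{equation}\label{Dual}
x\st=Q^{-1}u-Q^{-1}A^\top S_M(q).
\end{equation}
Below, $L_I$ and $R_I$ are formed with $M$ in place of $Q$. Call $\omega\in\R^m_{>0}$ \emph{good} for $M$ if no entry of any $R_I\omega$ vanishes.

Let $\omega$ be good. For all but finitely many $s\geq0$, the point $q-s\omega$ lies in exactly one of the cones $\{R_I\,\cdot\geq0\}$, and in its interior. The function $S_M(q-s\omega)$ is continuous and piecewise affine in $s$, and it vanishes for large $s$. Integrating its derivative gives
\begin{equation}\label{Homotopy}
S_M(q)=\sum_{I\neq\emptyset}\ell_I\,L_I\omega.
\end{equation}
Here $\ell_I$ is the length of $\{s\geq0:\alpha-s\beta\geq0\}$, with $\alpha=R_Iq$ and $\beta=R_I\omega$. Some entry of $\beta$ is positive. Otherwise $R_I(-\omega)>0$, and $S_M(-\omega)=0$ would have support $I\neq\emptyset$. Hence $\ell_I=\max\{\Lambda,0\}-\Lambda$, where
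\[
\Lambda=\max\Big(\{0\}\cup\Big\{\frac{\alpha_i}{\beta_i}:\beta_i<0\Big\}\Big)-\min_{\beta_i>0}\frac{\alpha_i}{\beta_i}.
\]
Thus $\Lambda$ is a maximum of at most $m^2$ differences. The signs of the $\beta_i$ are locally constant on the open set $\mathcal O(\omega)$ of matrices for which $\omega$ is good. So on this set we can write $\Lambda=\max\{\Lambda_1,\ldots,\Lambda_{m^2}\}$ with smooth $\Lambda_j$, repeating entries if necessary.

Let $D=m(m+1)/2$. For each $M$, the positive vectors that are not good lie in finitely many hyperplanes. Consider the tuples $(M,\omega_0,\ldots,\omega_D)$ of a matrix $M\succ0$ and positive vectors, none of which is good for $M$. They form a semialgebraic set of dimension at most
\[
D+(D+1)(m-1)<(D+1)m.
\]
Projection does not increase the dimension of a semialgebraic set \cite[Sec.~2.8]{BCR}. Hence there are positive vectors $\omega_0,\ldots,\omega_D$ whose sets $\mathcal O(\omega_l)$ cover all $M\succ0$. Take a smooth partition of unity $\phi_l(M)$ subordinate to this cover.

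Average \eqref{Homotopy} with the weights $\phi_l$ and substitute in \eqref{Dual}. Each coordinate of $x\st-Q^{-1}u$ becomes a sum of $(D+1)(2^m-1)$ terms $\phi_l\,c\,\ell_I$, where $c$ is a smooth function of the data. Write $c=(1+c+c^2)-(1+c^2)$, a difference of positive functions. For either of these functions $c'$,
\[
\phi_lc'\ell_I=\max\big\{0,\max_j\phi_lc'\Lambda_j\big\}-\max_j\phi_lc'\Lambda_j.
\]
The functions $\phi_lc'\Lambda_j$, extended by zero outside $\mathcal O(\omega_l)$, are smooth. Since $D+1\leq2m^2$, the number of maxima is at most $4(D+1)2^m\leq8m^22^m$.
\end{proof}

\section{Proof of Lemma \ref{LFT}}\label{AFT}
\begin{proof}
Let $d_i(X,u)=\norm{X-(1+u_i)a_i}-1$. Then $S(u)$ minimizes the strongly convex function $\norm X^2+\sum_i\max\{d_i,0\}^2$. Near the origin, $d_i$ is smooth and equals $u_i-a_i^\top X$ up to second-order terms. By the implicit function theorem, the equation
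\[
X+\sum_{i\in I}d_i\nabla_Xd_i=0
\]
has a smooth local solution $X^I(u)$ with $X^I(0)=0$ and $DX^I(0)=L_I$.

Let $\varsigma_i=1$ for $i\in I$ and $\varsigma_i=-1$ otherwise. Put $X_0=\sum_{i\in I}a_i$ and $\xi_i=\varsigma_i+a_i^\top X_0$. Then $L_I\xi=X_0$, so
\[
d_i(X^I(\epsilon\xi),\epsilon\xi)=\epsilon\varsigma_i+O(\epsilon^2).
\]
For small $\epsilon>0$ and $u$ near $\epsilon\xi$, the point $X^I(u)$ is therefore stationary for the convex cost, and equals $S(u)$. This proves (P1).

The matrices $L_I$ are analytic in $\varphi$. So for (P2) it suffices to show that $\sum_J\psi_J^\top L_J$ does not vanish identically. Suppose that it does. Choose $I$ maximal with $\psi_I\neq0$, and fix $i\in I$. The $i$-th column gives
\begin{equation}\label{Col}
\sum_{J\ni i}\psi_J^\top A_J^{-1}a_i=0.
\end{equation}

Identify $\R^2$ with $\mathbb C$ and put $\omega_k=(a_k/a_i)^2$, so that $\omega_i=1$. For $J\ni i$, let
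\[
N_J=2+|J|,\quad s_J=\sum_{k\in J}\omega_k,\quad\tilde s_J=\sum_{k\in J}\omega_k^{-1}.
\]
The map $a_ka_k^\top$ acts as $X\mapsto(X+a_k^2\bar X)/2$. Solving $A_JX=a_i$ gives $A_J^{-1}a_i=a_iG_J$, where
\[
G_J=\frac{2(N_J-s_J)}{N_J^2-s_J\tilde s_J}.
\]
Since $A_J\succeq\Id$, we have $|G_J|\leq1$ when all $|\omega_k|=1$. A common rotation of the directions changes $a_i$ but not $\omega$. Hence \eqref{Col} implies $\sum_{J\ni i}\bar\psi_JG_J=0$ whenever all $|\omega_k|=1$. This is then an identity of rational functions in the $\omega_k$, $k\neq i$.

For $k\neq i$, let $T_k$ denote the limit $\omega_k\to\infty$. If $k\notin J$, it leaves $G_J$ and $2/\tilde s_J$ unchanged. If $k\in J$, it sends both to $2/\tilde s_{J\setminus\{k\}}$. So the $T_k$ commute on the span of these functions. Apply $\prod_{k\in I\setminus\{i\}}(1-T_k)$ to the identity. The terms with $J\not\supseteq I$ are annihilated, and those with $J\supsetneq I$ are absent. Since $\psi_I\neq0$, we obtain
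\[
G_I+\sum_{J:\ i\in J\subsetneq I}(-1)^{|I\setminus J|}\frac{2}{\tilde s_J}=0.
\]
This is impossible in each of three cases.
\begin{enumerate}[(i)]
\item If $|I|=1$, the left side equals $1/2$.
\item If $|I|=2$, it equals $G_I-2$, while $|G_I|\leq1$.
\item If $|I|\geq3$, choose $l\in I\setminus\{i\}$. Set the other $\omega_k$ equal to $1$, and let $\omega_l\to-1$ along the unit circle. The term $J=\{i,l\}$ is unbounded. Every other $\tilde s_J$ tends to a positive integer, and $G_I$ stays bounded.
\end{enumerate}
This proves (P2).
\end{proof}

\begin{thebibliography}{99}
\bibitem{Survey} A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, ``Time-varying convex optimization: Time-structured algorithms and applications,'' \emph{Proc. IEEE}, vol. 108, no. 11, 2020.
\bibitem{Subotic} I. Suboti\'c, A. Hauswirth, and F. D\"orfler, ``Quantitative sensitivity bounds for nonlinear programming and time-varying optimization,'' arXiv:2006.10693, 2020.
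\bibitem{BCPD} G. Bianchin, J. Cort\'es, J. I. Poveda, and E. Dall'Anese, ``Time-varying optimization of LTI systems via projected primal-dual gradient flows,'' arXiv:2101.01799, 2021.
\bibitem{Vaquero} M. Vaquero and J. Cort\'es, ``On the regularization of primal-dual dynamics in time-dependent nonconvex optimization,'' arXiv:2610.19916, 2026.
\bibitem{Casti} U. Casti, N. Bastianello, R. Carli, and S. Zampieri, ``A control theoretical approach to online constrained optimization,'' arXiv:2309.15498, 2023.
\bibitem{Fazlyab} M. Fazlyab, S. Paternain, V. M. Preciado, and A. Ribeiro, ``Prediction-correction interior-point method for time-varying convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 7, 2018.
\bibitem{RMV} R. Raveendran, A. D. Mahindrakar, and U. Vaidya, ``Dynamical system approach for time-varying constrained convex optimization problems,'' arXiv:2312.10203, 2023.
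\bibitem{BV} G. Bianchin and B. Van Scoy, ``The internal model principle of time-varying optimization,'' arXiv:2407.08037, 2024.
\bibitem{Murty} K. G. Murty, ``Computational complexity of parametric linear programming,'' \emph{Math. Program.}, vol. 19, 1980.
\bibitem{GJM} B. G\"artner, M. Jaggi, and C. Maria, ``An exponential lower bound on the complexity of regularization paths,'' arXiv:0903.4817, 2009.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{CPS} R. W. Cottle, J.-S. Pang, and R. E. Stone, \emph{The Linear Complementarity Problem}. Academic Press, 1992.
\bibitem{Funnel} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 7, 2002.
\bibitem{Henry} C. Henry, ``An existence theorem for a class of differential equations with multivalued right-hand side,'' \emph{J. Math. Anal. Appl.}, vol. 41, 1973.
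\bibitem{HBD} A. Hauswirth, S. Bolognani, and F. D\"orfler, ``Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization,'' arXiv:1809.04831, 2018.
\bibitem{Polyakov} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 8, 2012.
\bibitem{Garg} K. Garg, M. Baranwal, R. Gupta, and M. Benosman, ``Fixed-time stable proximal dynamical system for solving MVIPs,'' \emph{IEEE Trans. Autom. Control}, vol. 68, no. 8, 2023.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\end{thebibliography}
\end{document}
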